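\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\defn}[1]{\emph{\textbf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\paragraph}[1]{\vspace{.4cm}\noindent\textbf{#1} }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Noncommuting Coin Flips Can Violate the Chernoff Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simple random walk on $\mathbb{Z}$ reaches distance $\eps n$ at time $n$ with probability $\exp(-\Theta(\eps^2 n))$, for $n^{-1/2}\le\eps\le1$. Simple random walk on an infinite Cayley graph is known to be at least diffusive. Must it also be at least as likely to travel \emph{unusually} far, up to constants in the exponent?

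The answer is no. We construct infinite groups, each with a particular finite generating set, that have the following features:
\begin{itemize}[noitemsep]
\item for any prescribed $p\in(1,2)$, there is one whose expected distance is $n^{1/p+o(1)}$ and whose tail is $\exp(-\eps^{p+o(1)}n)$, as $\eps\to0$ with $\eps n$ polynomially larger than the expected distance;
\item there is one whose tail is $\exp(-\eps^{1+o(1)}n)$, as $n\to\infty$ and then $\eps\to0$, and no infinite Cayley graph has an exponent below $1$;
\item all of them are amenable, and the gradient of every real Lipschitz harmonic function on them averages to zero along F{\o}lner sets.
\end{itemize}
So a walk on a group can be much faster than the walk on $\mathbb{Z}$ on a typical run, and yet much less likely to have a very long run.
\end{abstract}

\section{Introduction}

Add up $n$ fair $\pm1$ coin flips. For $n^{-1/2}\le\eps\le1$, the sum has absolute value at least $\eps n$ with probability $\exp(-\Theta(\eps^2n))$. Kuszmaul \cite{Kuszmaul} obtains both directions of this estimate from one device, which is to cut the flips into about $\eps^2n$ batches. For the upper bound, he shows that the batches have geometric tails. For the lower bound, he asks every batch to land about a standard deviation above its mean, and adds up the gains.

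A proof this combinatorial invites us to replace the sum by a product. Let $G$ be an infinite group with a finite symmetric generating set $S$. Let $X_n$ be a product of $n$ independent uniform elements of $S$, and let $|X_n|$ be its word length. The upper-bound argument needs little more than independence, the triangle inequality, and a bound on how far one batch typically moves. The lower-bound argument needs two things. First, a batch of $t$ steps should move distance $\Omega(\sqrt t)$. This is true in every infinite group \cite{LeePeres}. Second, it should be possible to line up the moves of different batches, at a constant-factor cost in probability per batch. We ask whether this argument, or any other, can give
\begin{equation}
\Pr[|X_n|\ge\eps n]\ \ge\ \exp(-O(\eps^2n))\qquad\text{for } n^{-1/2}\le\eps\le1 \label{eq:question}
\end{equation}
on every infinite Cayley graph, with constants that may depend on the graph.

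There is evidence at both ends of the range. The walk reaches distance $\Omega(\sqrt n)$ with constant probability \cite{LeePeres,LeePeresSmart}. And for constant $\eps$, \eqref{eq:question} follows from the \defn{trivial bound}
\begin{equation}
\Pr[|X_n|\ge r]\ \ge\ |S|^{-2r}\qquad\text{for integers } 1\le r\le n. \label{eq:trivial}
\end{equation}
(If $2r>n$, follow a geodesic. Otherwise, reveal the last $n-2r$ steps. The first $2r$ steps can spell either the identity or an element of length $2r$, and one of these two options gives $|X_n|\ge r$.) Nevertheless, \eqref{eq:question} is false, and every exponent between $1$ and $2$ occurs.

\begin{theorem}[Every Exponent Between 1 and 2]\label{thm:main}
For every $p\in(1,2)$ there is an infinite Cayley graph on which simple random walk satisfies $\E|X_n|=n^{1/p+o(1)}$ and has the following tails. For every $\eta>0$ there is an $\eps_0>0$ such that, whenever $\eps\le\eps_0$ and $\eps n\ge n^{1/p+\eta}$,
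\[
\exp(-\eps^{p-\eta}n)\ \le\ \Pr[|X_n|\ge\eps n]\ \le\ \exp(-\eps^{p+\eta}n).
\]
\end{theorem}

\begin{theorem}[The Trivial Exponent Is Optimal]\label{thm:one}
There is an infinite Cayley graph on which simple random walk has the following property. For every $\eta>0$, every sufficiently small $\eps>0$, and every $n\ge n_0(\eps,\eta)$,
\[
\Pr[|X_n|\ge\eps n]\ \le\ \exp(-\eps^{1+\eta}n).
\]
\end{theorem}

For a concrete example, take $p=3/2$. The walk has expected distance $n^{2/3+o(1)}$, far more than on $\mathbb{Z}$. But it reaches distance $n^{5/6}$ with probability $\exp(-n^{3/4+o(1)})$, whereas the walk on $\mathbb{Z}$ does so with probability $\exp(-\Theta(n^{2/3}))$. More generally, for each $\gamma\in(1/2,1)$, any $p\in(1/\gamma,2)$ gives a graph on which \eqref{eq:question} fails at distance $n^\gamma$.

The theorems have two limitations. They concern one particular generating set for each group, and they determine the exponent only up to $o(1)$.

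\paragraph{How to think about the exponent $p$.}
Here is the intuition. Picture a particle walking on a fractal tree whose pieces of length $\cL$ have volume $\cD=\cL^{a}$, where $a>1$. Crossing a piece takes time about $\cL\cD$. By paying a constant factor in probability per crossing, the particle can keep heading in one direction. It then has speed $\eps=1/\cD$, at a total cost of $\exp(-n/(\cL\cD))=\exp(-\eps^{1+1/a}n)$. This is the source of $p=1+1/a$.

Such a particle is subdiffusive, so the tree is not a Cayley graph. But a group can \emph{act} on the vertices of such a graph, moving one particle from every vertex at once. A group element records the histories of all $\cD$ particles in a piece, so its length at time $\cL\cD$ is at least about $\cD$. This is why the walk on the group is fast.

The difficulty is to rule out every other way of making the group element long. We do so by building two features into the group. The first is a conveyor belt, which lets short words rearrange the histories of many particles simultaneously. The second is a supply of randomness that keeps the particles independent over a long stretch of scales, even though there are only finitely many generators.

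\paragraph{Paper outline.}
\begin{itemize}
\item \textbf{The Groups (Section \ref{sec:groups}).} We define the groups, and explain how a word splits into one word per particle.
\item \textbf{The Tail Bounds (Section \ref{sec:proof}).} We prove three warm-ups about a single scale, then the lower bound, and then the upper bound. Together these give Theorems \ref{thm:main} and \ref{thm:one}.
\item \textbf{Harmonic Functions (Section \ref{sec:harmonic}).} Kuszmaul's lower bound extends to martingales with bounded increments and fixed total variance, so one might hope to derive \eqref{eq:question} from a Lipschitz harmonic function. We show that on our graphs every such function is flat on average.
\end{itemize}

\paragraph{Historical context and past work.}
The closest earlier work is the diffusive lower bound of Lee and Peres \cite{LeePeres}, which builds on an observation of Erschler and on the harmonic maps of Mok and Korevaar--Schoen. It shows that $\mathbb{Z}$ is the slowest infinite group in several senses. Later refinements \cite{LeePeresSmart,Hutchcroft} bound the probability of staying unusually close to the origin. To our knowledge, the corresponding question about the upper tail has not been posed, and no infinite Cayley graph was known to violate \eqref{eq:question}.

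Gaussian bounds in both directions hold for groups of polynomial growth \cite{HSC}. Brieussel, Tessera and Zheng \cite{BTZ} prove Gaussian upper bounds for polycyclic groups, among others. Large deviation principles are known for groups acting on hyperbolic spaces \cite{BMSS}. For upper bounds that use only the triangle inequality, see \cite{KR}. Exponents $p<2$ are familiar on fractals \cite{Barlow}, where they come with subdiffusive motion. Groups with prescribed expected distance are constructed in \cite{AV,BZ}; our contribution concerns the tail.

Several of our tools are borrowed. Groups generated by directed tree automorphisms, and the commutator trick for isolating one coordinate, appear in the work of Neumann \cite{Neumann} and Segal \cite{Segal}. Following a random word through its sections goes back to Bartholdi and Vir\'ag \cite{BV}. Uniform measures on finite subgroups are used for this purpose in \cite{BKN,AV}, and electrical resistance in \cite{AV}. The standard facts that we use about finite Markov chains (the commute time identity, Kac's formula, and Rayleigh monotonicity) can be found in \cite{LyonsPeres}.

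\section{The Groups: Particles on a Caterpillar}\label{sec:groups}

Groups act on the right, and $\log$ is the natural logarithm. Let $H=\Alt(5)$. We use that $H$ is simple, that it is $3$-transitive on $\{1,\ldots,5\}$, and that each of its elements is a commutator.

\paragraph{One scale.}
A \defn{caterpillar} has two parameters, an even integer $L\ge2$ and an odd integer $\ell>L$. Start with a path $v_0,\ldots,v_{\ell+1}$ with edges $e_i=v_iv_{i+1}$, and attach three pendant edges, called \defn{legs}, to each of $v_1,\ldots,v_\ell$. Let $Y$ be the set of edges of this tree, and let $d=|Y|=4\ell+1$.

For $1\le i\le\ell$, number the five edges at $v_i$ so that $e_{i-1}$ is $1$, $e_i$ is $2$, and the legs are $3,4,5$. There are two \defn{sides}, $A$ and $B$. For $h\in H$, let $\pi_A(h)$ be the permutation of $Y$ that acts as $h$ at every odd-indexed vertex among $v_1,\ldots,v_\ell$ and fixes all other edges. Define $\pi_B(h)$ in the same way using the even-indexed vertices. The following routine fact is proved in Appendix \ref{app:alt}.

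\begin{lemma}\label{lem:alt}
The groups $\pi_A(H)$ and $\pi_B(H)$ generate $\Alt(Y)$.
\end{lemma}

The legs at $v_L$ are the \defn{$A$-stations} $x_{A,0},x_{A,1},x_{A,2}$, and the legs at $v_1$ are the \defn{$B$-stations} $x_{B,0},x_{B,1},x_{B,2}$. For each side $\sigma$, the $\sigma$-stations are fixed by $\pi_\sigma(H)$.

\paragraph{Many scales.}
Take one caterpillar for each \defn{level} $k\ge0$, with data $L_k,Y_k,d_k$. Consider the rooted tree of strings $y_ky_{k+1}\cdots y_j$ with $y_i\in Y_i$. An automorphism $g$ of this tree consists of a permutation $\tau$ of $Y_k$ and a \defn{section} $g_y$ for each $y\in Y_k$. The sections are automorphisms of the level-$(k+1)$ tree, and $g$ sends the string $yz$ to $(y\tau)(zg_y)$. Sections at longer strings are defined by iterating, and $(gg')_z=g_zg'_{zg}$. An automorphism with trivial sections is \defn{rooted}. We write $g@y$ for the automorphism with trivial permutation whose only nontrivial section is $g$, at $y$. For rooted $\tau$ we have $\tau^{-1}(g@y)\tau=g@(y\tau)$.

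\paragraph{The generators.}
Split the integers $j\ge k$ into $2^k+1$ \defn{blocks}: the singleton $\{k\}$, and the residue classes modulo $2^k$ of the integers $j>k$. Let $Q_k\cong H^{2^k+1}$ be the group of sequences $h=(h_j)_{j\ge k}$ in $H$ that are constant on each block. Think of $h_j$ as the instruction that $h$ carries for level $j$.

We define homomorphisms $\phi_0,\phi_1,\phi_2:Q_k\to Q_{k+1}$. Each keeps some coordinates and replaces the others by $1$.
\begin{itemize}[noitemsep]
\item For $i\in\{0,1\}$, $\phi_i$ keeps the coordinates $j>k+1$ with $\lfloor j/2^k\rfloor\equiv i\pmod 2$.
\item $\phi_2$ keeps only the coordinate $k+1$.
\end{itemize}
Each coordinate $j>k$ is kept by exactly one of the three maps. Also, each block of $Q_{k+1}$ is the part that one of the maps keeps of one block of $Q_k$. It follows that every $u\in Q_{k+1}$ can be written as
\begin{equation}
u=\phi_0(h^0)\,\phi_1(h^1)\,\phi_2(h^2),\qquad\text{with } h^i\in Q_k\text{ and } h^i_k=1. \label{eq:factor}
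\end{equation}

For a side $\sigma$ and $h\in Q_k$, the \defn{letter} $\sigma_k(h)$ is the automorphism of the level-$k$ tree defined recursively as follows. Its permutation is $\pi_\sigma(h_k)$. Its section at the station $x_{\sigma,i}$ is $\sigma_{k+1}(\phi_i(h))$, for $i=0,1,2$. Its other sections are trivial. Since the stations are fixed, $h\mapsto\sigma_k(h)$ is a homomorphism. The letter is rooted if $h_j=1$ for all $j>k$.

Let $G_k$ be the group generated by the level-$k$ letters, and let $|g|$ denote word length in these letters. Our Cayley graph is that of $G=G_0$, with $S$ the set of non-identity letters.

The subgroups $A_0(Q_0)$ and $B_0(Q_0)$ are copies of $H^2$, and they intersect trivially. Indeed, a common element has trivial sections, and its permutation lies in $\pi_A(H)$ and fixes the legs at $v_1$. So $|S|=2\cdot3599$.

\paragraph{Particles.}
A \defn{word} $w$ at level $k$ is a sequence of pairs $(\sigma,h)$, with $h\in Q_k$ and with alternating sides. We identify the pair $(\sigma,h)$ with the letter $\sigma_k(h)$, and we allow $h=1$. Let $\|w\|$ be the number of letters in $w$.

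Put a particle on each edge $y\in Y_k$, and read $w$ from left to right. The letter $(\sigma,h)$ moves the particles by $\pi_\sigma(h_k)$, and the particle sitting at $x_{\sigma,i}$ \defn{receives} the letter $(\sigma,\phi_i(h))$. List the letters received by the particle that started at $y$, and multiply together consecutive letters on the same side. This gives a word $w_y$ at level $k+1$, with $\|w_y\|\le\|w\|$. If $w$ represents $g$, then $w_y$ represents $g_y$.

\section{The Tail Bounds}\label{sec:proof}

We need two more definitions. A \defn{random word} at level $k$ has a fixed length, fixed sides, and independent letters. Each letter comes with a fixed set of blocks on which it takes independent uniform values in $H$, and it equals $1$ on the other blocks.

For a bounded random variable $U$ and $\lambda>0$, write $\la U\ra_\lambda=\lambda^{-1}\log\E e^{\lambda U}$. This is an upper bound on $\E U$ that is nondecreasing in $\lambda$, and it is additive over independent summands. We will also use the following rules, in which $c>0$:
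\begin{gather*}
\la cU\ra_\lambda=c\la U\ra_{c\lambda},\qquad
\la U+U'\ra_\lambda\le\la U\ra_{2\lambda}+\la U'\ra_{2\lambda},\\
\big\la\max_{i\le d}U_i\big\ra_\lambda\le\max_{i\le d}\la U_i\ra_\lambda+\frac{\log d}{\lambda},\qquad
\Pr[U\ge\la U\ra_\lambda+t]\le e^{-\lambda t}.
\end{gather*}

The proof rests on three warm-ups, each about a single level $k$. In them, $C_k\ge d_k$ is a constant that depends \emph{only on the $k$-th caterpillar}. The first warm-up says that we pay the travel cost $L_k$ only for the busiest particle. All the others ride along at constant cost per letter.

\begin{proposition}[The Conveyor Belt]\label{prop:belt}
The group $G_k$ consists of all automorphisms whose permutation is even and whose sections lie in $G_{k+1}$. In particular, it is infinite. Every $g\in G_k$ satisfies
\begin{gather}
|g|\le80\Big(L_k\max_y|g_y|+\sum_y|g_y|\Big)+C_k, \label{eq:beltup}\\
|g|\ge L_k\big(\max_y|g_y|-1\big)\qquad\text{and}\qquad |g|\ge\frac13\sum_y|g_y|. \label{eq:beltlow}
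\end{gather}
\end{proposition}

The second says that, in a random word, even the busiest particle seldom makes the trip between the two sets of stations.

\begin{proposition}[A Chernoff Bound for Crossings]\label{prop:cross}
Let $w$ be a random word of length $n$ at level $k$, and let $N=\max_y\|w_y\|$. For $0<\theta\le1/C_k$,
\[
\la N\ra_\theta\le\frac{6n}{d_kL_k}+C_k.
\]
\end{proposition}

The third says that the particles behave independently for exponentially many further levels.

\begin{proposition}[Independent Particles]\label{prop:indep}
Let $w$ be a random word at level $k$, and condition on the $k$-th coordinates of all its letters. Then each $w_y$ is a random word at level $k+1$. If $k<m\le2^k$, and we discard all coordinates with index at least $m$, then the words $w_y$, $y\in Y_k$, are mutually independent.
\end{proposition}

While proving the warm-ups, we drop the subscript from $L_k$, $d_k$ and $Y_k$.

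\subsection{The Conveyor Belt}

\begin{proof}[Proof of Proposition \ref{prop:belt}]
Letters have even permutations and have sections in $G_{k+1}$, so the same is true of every $g\in G_k$. Take a shortest word $w$ for $g$. Each letter of $w$ hands out three letters, which gives the second bound in \eqref{eq:beltlow}. Between receiving letters on opposite sides, a particle must travel between a leg at $v_1$ and a leg at $v_L$, which takes at least $L$ letters. So $|g|\ge L(\|w_y\|-1)$, which gives the first bound.

Now let $g$ be any automorphism with an even permutation and with sections in $G_{k+1}$. We build a word for $g$ in three steps.

\emph{Step 1: Writing one letter.} Fix a side $\sigma$, and let $z$ be any of the five edges at the vertex that carries the $\sigma$-stations. We claim that
\begin{equation}
|\sigma_{k+1}(u)@z|\le36\qquad\text{for all }u\in Q_{k+1}. \label{eq:one}
\end{equation}
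The rooted letters of the other side act on these five edges as $H$. Fix $i\in\{0,1,2\}$. By $3$-transitivity, there are rooted letters $\tau,\tau'$ that both send $x_{\sigma,i}$ to $z$, and that send the other two $\sigma$-stations to disjoint pairs of edges. Let $h,h'\in Q_k$ have $h_k=h'_k=1$. The elements $\tau^{-1}\sigma_k(h)\tau$ and $\tau'^{-1}\sigma_k(h')\tau'$ have trivial permutations, and $z$ is the only edge at which both can have a nontrivial section. So their commutator, which has length at most $12$, equals $\sigma_{k+1}(\phi_i([h,h']))@z$. Every element of $Q_k$ with trivial $k$-th coordinate has the form $[h,h']$, so \eqref{eq:factor} gives \eqref{eq:one}.

\emph{Step 2: Writing many letters in one sweep.} Let $R=\pi_A((12)(34))\,\pi_B((12)(34))$, a product of two rooted letters. It permutes the edges of the path in the single cycle
\[
e_0\to e_2\to\cdots\to e_{\ell-1}\to e_\ell\to e_{\ell-2}\to\cdots\to e_1\to e_0.
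\]
Call $c_t=e_0R^t$ the $t$-th \defn{slot}. Slot $c_0=e_0$ is an edge at $v_1$, and slot $c_{L/2}=e_L$ is an edge at $v_L$. If $b_0,\ldots,b_{j-1}$ are $B$-letters of level $k+1$, where $j\le\ell+1$, then
\[
\prod_{t<j}b_t@c_t=(b_0@c_0)\,R^{-1}\,(b_1@c_0)\,R^{-1}\cdots R^{-1}\,(b_{j-1}@c_0)\,R^{j-1}.
\]
By \eqref{eq:one}, this has length at most $40j$. For $A$-letters, we use $c_{L/2}$ in place of $c_0$, and then conjugate by $R^{-L/2}$ at an extra cost of $2L$. So we can write one arbitrary letter into each of the first $j$ slots at a total cost of at most $2L+80j$.

\emph{Step 3: Sorting.} Suppose that we want to write $f_0,\ldots,f_\ell\in G_{k+1}$ into the slots $c_0,\ldots,c_\ell$, where $|f_0|\ge\cdots\ge|f_\ell|$. In round $r$, write the $r$-th letter of each $f_t$ that has one. Because of the sorting, these $f_t$ occupy an initial segment of the slots. The total cost is at most $2L|f_0|+80\sum_t|f_t|$.

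By Lemma \ref{lem:alt}, every even permutation of $Y$ is a product of at most $\Delta$ rooted letters, where $\Delta$ depends only on the caterpillar. Split $Y$ into four sets of size at most $\ell+1$. Since $\Alt(Y)$ is $(d-2)$-transitive, an even permutation moves any one of these sets onto the first slots, in nonincreasing order of $|g_y|$. For each set, we apply this permutation, write the sections, and undo the permutation. At the end we apply the permutation of $g$. This proves that $g\in G_k$ and that
\[
|g|\le8L\max_y|g_y|+80\sum_y|g_y|+9\Delta.
\]
So \eqref{eq:beltup} holds once $C_k\ge9\Delta$. Finally, $G_k$ has at least twice as many elements as $G_{k+1}$ for every $k$, so all of these groups are infinite.
\end{proof}

\subsection{A Chernoff Bound for Crossings}

\begin{proof}[Proof of Proposition \ref{prop:cross}]
We first show that there is an integer $T$, depending only on the caterpillar, such that every random word of length at most $T$ has $\E N\le3T/(dL)$.

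Two-color the vertices of the caterpillar, so that the odd $v_i$ have color $A$ and the even $v_i$ have color $B$. Call a letter \emph{active} if its $k$-th coordinate is uniform. The other letters move no particles. Split the sequence of active letters into maximal runs on one side. If there are no runs, then $N\le1$, so assume that there is at least one.

Follow one particle. At the start of run $t$, let $u_t$ be the endpoint of its edge whose color is the side of that run. During the run, the particle stays on edges at $u_t$, and it finishes on a uniformly random one. (If $u_t$ is a leaf, it does not move.) The other endpoint of that edge is $u_{t+1}$. So $u_1,u_2,\ldots$ is a simple random walk on the caterpillar.

At every moment, the particle's edge is incident to $u_t$, where $t$ is the latest run to have started, or $t=1$ if none has. Hence each trip of the particle between a leg at $v_1$ and a leg at $v_L$ forces this walk to cross between $v_1$ and $v_L$. Let $M_T(u)$ be the number of such crossings made by a $T$-step simple random walk from $u$. We have shown that $\|w_y\|-1$ is stochastically at most $M_T(u_1)$.

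The commute time between $v_1$ and $v_L$ is $2d(L-1)$. By the law of large numbers, $M_T(u)/T$ tends to $1/(d(L-1))\le2/(dL)$, almost surely and in mean. Therefore
\[
\E N\le1+\frac{2T}{dL}+d\max_u\E\Big(M_T(u)-\frac{2T}{dL}\Big)_+=\frac{2T}{dL}+o(T),
\]
and any large enough $T$ works.

Now cut a random word of length $n$ into at most $n/T+1$ batches of length at most $T$. Let $N_i$ be the value of $N$ for batch $i$ on its own. The $N_i$ are independent, they lie in $[0,T]$, and $N\le\sum_iN_i$. For $\theta\le1/T$,
\[
\E e^{\theta N_i}\le1+2\theta\,\E N_i\le\exp\big(6\theta T/(dL)\big).
\]
So $\la N\ra_\theta\le6n/(dL)+T$, and it suffices to take $C_k\ge T$.
\end{proof}

\subsection{Independent Particles}

\begin{proof}[Proof of Proposition \ref{prop:indep}]
The $k$-th coordinates determine the motion of the particles, and thus which particle receives which letter. Since $\{k\}$ is a block, conditioning on them does not change the law of the other coordinates.

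A given particle receives at most one letter from each letter of $w$, so the letters that it receives are independent. Each is uniform on some set of blocks of $Q_{k+1}$ and trivial on the rest. A product of independent letters of this kind is again of this kind. So $w_y$ is a random word.

If $m\le2^k$, then the indices $k+1,\ldots,m-1$ lie in different blocks of $Q_k$. So the coordinates with these indices, over all letters of $w$, are mutually independent. Each of them is handed to exactly one particle. The truncated words $w_y$ are therefore functions of disjoint sets of independent random variables.
\end{proof}

\subsection{Choosing the Caterpillars}

For Theorem \ref{thm:main}, set $a=1/(p-1)>1$, and for each even $L$ let $\ell$ be the least odd integer above $L^a$. For Theorem \ref{thm:one}, let $\ell$ be the least odd integer above $L^L$, and let $a>1$ be an arbitrary constant.

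Run through the caterpillars with $L=2,4,6,\ldots$, moving on to the next one only when the level $k$ is at least its constant from the warm-ups. This ensures that
\begin{equation}
L_k\to\infty,\qquad L_k\le d_k\le C_k\le C_0+k,\qquad d_k\ge L_k^a\ \text{ for all large }k. \label{eq:params}
\end{equation}
From now on, constants in $O(\cdot)$ may depend on the group and on $a$. Define
\[
\cL_m=L_0L_1\cdots L_{m-1}\qquad\text{and}\qquad\cD_m=d_0d_1\cdots d_{m-1}.
\]
By \eqref{eq:params}, we have $2^{O(m)}=\cL_m^{o(1)}$ and $\cL_{m+1}=\cL_m^{1+o(1)}$. In the setting of Theorem \ref{thm:main}, we also have $\cD_m=\cL_m^{a+o(1)}$. So we can afford to lose a constant factor at every level.

\subsection{The Lower Bound}

The lower bound follows a single particle, and steers it so that it receives a geodesic.

\begin{proposition}[Steering One Particle]\label{prop:lower}
There is a constant $K$ such that, for all integers $m,J\ge1$ and $n\ge K^m\cL_m\cD_mJ$,
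\[
\Pr\Big[\max_{t\le n}|X_t|\ge\cL_m(J-2)\Big]\ge\exp(-K^mJ)\qquad\text{and}\qquad\E|X_n|\ge\cD_m/K^m.
\]
\end{proposition}

\begin{proof}
Let $V=Y_0\times\cdots\times Y_{m-1}$, so that $|V|=\cD_m$. Iterating \eqref{eq:beltlow}, and using $L_k\ge2$, gives
\begin{equation}
|g|\ge\cL_m(|g_z|-2)\ \text{ for all }z\in V,\qquad\text{and}\qquad|g|\ge3^{-m}\sum_{z\in V}|g_z|. \label{eq:iterlow}
\end{equation}

For $z\in V$, the process $zX_t$ is simple random walk on an $|S|$-regular multigraph with vertex set $V$. To send one string to another, it suffices to use an element with at most one nontrivial section at each level. So \eqref{eq:beltup} shows that this graph is connected, with diameter
\[
\delta\le\sum_{k<m}160^k\cL_kC_k\le2^{O(m)}\cL_m.
\]

Let $Z\subseteq V$ be the set of the $2\cdot3^m$ strings that consist entirely of $A$-stations or entirely of $B$-stations. If a generator has a nontrivial section at $z\in V$, then $z\in Z$ and the generator fixes $z$. Moreover, by iterating \eqref{eq:factor}, every letter of $G_m$ is a product of at most $3^m$ sections of generators at points of $Z$.

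A \emph{hop} from $z\in Z$ to $z'\in Z\setminus\{z\}$ is the event that the walk from $z$ makes its next visit to $Z$ at $z'$. All steps of a hop have trivial sections at the walk's current position. For any partition of $Z$ into nonempty sets $Z_1$ and $Z_2$, the quantity
\[
|S|\sum_{z\in Z_1,\ z'\in Z_2}\Pr_z[\text{hop to }z']
\]
is the effective conductance between $Z_1$ and $Z_2$, which is at least $1/\delta$. So some hop from $Z_1$ to $Z_2$ has probability at least $\kappa=1/(|S||Z|^2\delta)$. Since the partition was arbitrary, any point of $Z$ can be reached from any other by fewer than $|Z|$ such hops. The expected return time to $z$ is $\cD_m$. By Markov's inequality, each of these hops occurs \emph{within $2\cD_m/\kappa$ steps} with probability at least $\kappa/2$.

Fix a starting point $o\in Z$. Since $G_m$ is infinite, it has an element of length $J$. Write this element as a product of at most $3^mJ$ sections of generators at points of $Z$. For each factor in turn, require the walk $oX_t$ to hop to the appropriate point and then to take the appropriate generator. This makes at most $3^m|Z|J$ requirements. Given the past, each is met within $2\cD_m/\kappa$ steps with probability at least $\kappa/2$.

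We have $1/\kappa\le2^{O(m)}\cL_m$, and $\log(2/\kappa)\le2^{O(m)}$ by \eqref{eq:params}. So, with probability at least $\exp(-2^{O(m)}J)$, there is a time $t\le2^{O(m)}\cL_m\cD_mJ$ at which $|(X_t)_o|=J$. Now \eqref{eq:iterlow} gives the first assertion.

For the second, fix a string $z^*$ of $A$-stations at which some $A$-letter has a nontrivial section. Taking the section at $z^*$ is a nontrivial homomorphism on $A_0(Q_0)\cong H^2$, so its fibers have size at most $60$. By the commute time identity, the walk $zX_t$ from any $z\in V$ hits $z^*$ in expected time at most $|S|\cD_m\delta$.

Suppose that $n>2|S|\cD_m\delta$. With probability at least $1/4$, the walk first hits $z^*$ before time $n$ and its next step $s$ is an $A$-letter. Condition on this and on all the other steps. Since $s$ fixes $z^*$, we have $(X_n)_z=g\,s_{z^*}\,g'$ with $g$ and $g'$ not depending on $s$. This is trivial for at most $60$ of the $3599$ choices of $s$. Hence $\Pr[(X_n)_z\ne1]\ge1/8$ for every $z$, and \eqref{eq:iterlow} gives $\E|X_n|\ge3^{-m}\cD_m/8$.
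\end{proof}

\subsection{The Upper Bound}

We now combine the warm-ups to show that steering one particle is essentially the best strategy.

\begin{proposition}[No Better Strategy]\label{prop:upper}
There is a constant $K$ such that, for all large $m$, all $\lambda>0$, and all $0\le t\le n$ with $n\ge1$,
\[
\la|X_t|\ra_\lambda\le K^m\Big(\frac n{\cL_m}+n\lambda^a+\cD_m+\frac{\log(4n)}\lambda\Big).
\]
\end{proposition}

The term to watch is $n\lambda^a$. For ordinary coin flips it would be $n\lambda$.

\begin{proof}
Let $k_0=\lceil\log_2m\rceil$ and $C=C_0+m$. Take $m$ large enough that $d_k\ge L_k^a$ for all $k\ge k_0$. For a word $w$ at level $m$, let $W_m(w)=\|w\|$. For a word $w$ at level $k<m$, let
\[
W_k(w)=\min\Big\{\|w\|,\ \ 80L_k\max_yW_{k+1}(w_y)+80\sum_yW_{k+1}(w_y)+C\Big\}.
\]
By \eqref{eq:beltup}, the element represented by $w$ has length at most $W_k(w)$. The advantage of $W_k(w)$ over the true length is that it depends only on the sides of the letters and on their coordinates with index below $m$.

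Put $\cL^{(k)}=L_k\cdots L_{m-1}$, $\cD^{(k)}=d_k\cdots d_{m-1}$, and $M_k=(12\cdot160^{a+1})^{m-k}\,C^{3a}$.

\begin{claim}\label{clm:ind}
For $k_0\le k\le m$, every random word $w$ of length $n$ at level $k$ satisfies, for all $\lambda>0$,
\[
\la W_k(w)\ra_\lambda\le M_k\Big(\frac n{\cL^{(k)}}+n\lambda^a+\cD^{(k)}\Big).
\]
\end{claim}

We prove the claim by downward induction on $k$. It holds for $k=m$ because $\cL^{(m)}=1$. For $k<m$, abbreviate $L=L_k$, $d=d_k$, $M=M_{k+1}$, and set
\[
\beta=160^{a+1}M\big(1/\cL^{(k)}+\lambda^a\big).
\]
We will show that
\begin{equation}
\la W_k(w)\ra_\lambda\le6\beta n+163M\cD^{(k)}\qquad\text{whenever }\lambda\ge1/\cD^{(k)}. \label{eq:step}
\end{equation}
This gives the claim for such $\lambda$, with a factor of $2$ to spare. For smaller $\lambda$, use monotonicity and apply \eqref{eq:step} at $1/\cD^{(k)}$. Since $(1/\cD^{(k)})^a\le1/\cL^{(k)}$, this costs only the spare factor of $2$.

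If $\beta\ge1$, then \eqref{eq:step} follows from $W_k(w)\le n$. So suppose that $\beta<1$. Then $\lambda^a\le1/M\le C^{-3a}$, which gives $\lambda\le C^{-3}$.

Condition on the $k$-th coordinates of the letters, and write $\la\cdot\ra'$ for the conditional version of $\la\cdot\ra$. The conditioning determines $N=\max_y\|w_y\|$. By Proposition \ref{prop:indep}, each $w_y$ is now a random word, and the variables $U_y=W_{k+1}(w_y)$ are independent. Therefore
\begin{align*}
\la W_k(w)\ra'_\lambda
&\le C+80L\,\big\la\max_yU_y\big\ra'_{160L\lambda}+80\sum_y\la U_y\ra'_{160\lambda}\\
&\le C+\frac{\log d}{2\lambda}+80LM\Big(\frac{NL}{\cL^{(k)}}+N(160L\lambda)^a+\cD^{(k+1)}\Big)\\
&\hspace{2.35cm}+80dM\Big(\frac{NL}{\cL^{(k)}}+N(160\lambda)^a+\cD^{(k+1)}\Big)\\
&\le\beta dL\cdot N+162M\cD^{(k)}.
\end{align*}
The second inequality is the induction hypothesis. The third uses $L\le L^a\le d\le C\le M$ and $1/\lambda\le\cD^{(k)}$.

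Now remove the conditioning. The parameter $\theta=\lambda\beta dL$ is at most $C^{-3}C^2\le1/C_k$, so Proposition \ref{prop:cross} applies and gives
\[
\la W_k(w)\ra_\lambda\le\beta dL\,\la N\ra_\theta+162M\cD^{(k)}\le6\beta n+C^3+162M\cD^{(k)}.
\]
As $C^3\le M$, this proves \eqref{eq:step}, and with it Claim \ref{clm:ind}.

\emph{The first $k_0$ levels.} We have no independence at these levels, but there are so few of them that a union bound is enough. Let $F=(160C)^{k_0}$, and note that $F\le2^{O(m)}$. Let $w$ be a random word of length at most $n$ at level $0$, representing $g$. At each level below $m$, \eqref{eq:beltup} shows that one plus the length of an element is at most $160C$ times one plus the length of its longest section. Hence
\[
|g|\le F\big(1+\max_zW_{k_0}(w_z)\big),
\]
where $z$ ranges over the at most $F$ strings of length $k_0$. By the first part of Proposition \ref{prop:indep}, applied $k_0$ times, the law of each $w_z$ is a mixture of laws of random words of length at most $n$. Apply Claim \ref{clm:ind} with parameter $F\lambda$. Since $\cL^{(k_0)}\ge\cL_m/F$ and $M_{k_0}\le2^{O(m)}$, we obtain
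\begin{equation}
\la|g|\ra_\lambda\le2^{O(m)}\big(n/\cL_m+n\lambda^a+\cD_m+1/\lambda\big). \label{eq:words}
\end{equation}

\emph{From random words to the walk.} Let $\widetilde X_j$ be the walk that, at each step, picks a uniform side $\sigma$ and multiplies by a uniform element of $\sigma_0(Q_0)$. Given the sides, merging consecutive steps on the same side produces a random word of length at most $j$. So \eqref{eq:words} applies to $\widetilde X_j$.

A step of $\widetilde X$ is the identity with probability $1/3600$, and is otherwise uniform on $S$. We may therefore write $\widetilde X_j=X_{T_j}$, where $T_j$ counts the non-identity steps and is independent of $X$. For $t\ge1$, we have $\Pr[T_{2t}\ge t]\ge1/2$, and $T_j$ increases in unit steps. So some $j\le2t$ has $\Pr[T_j=t]\ge1/(4t)$. For this $j$,
\[
\la|X_t|\ra_\lambda\le\la|\widetilde X_j|\ra_\lambda+\frac{\log(4t)}{\lambda},
\]
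and the proposition follows from \eqref{eq:words}. The case $t=0$ is trivial.
\end{proof}

\subsection{Choosing the Scale}

All that remains is to pick $m$. Let $K\ge2$ work in both Propositions \ref{prop:lower} and \ref{prop:upper}. Except in the discussion of $\E|X_n|$, the $o(1)$ terms below refer to $\eps\to0$ and do not depend on $n$.

Given a small $\eps$, let $m$ be least such that $K^m/\cL_m\le\eps/8$, and define $\lambda$ by $K^m\lambda^a=\eps/8$. Then $m\to\infty$, $\cL_m=\eps^{-1-o(1)}$, $K^m=\eps^{-o(1)}$, and $\lambda=\eps^{1/a+o(1)}$. Suppose that
\begin{equation}
K^m\Big(\cD_m+\frac{\log(4n)}\lambda\Big)\le\frac{\eps n}4. \label{eq:nlarge}
\end{equation}
Then Proposition \ref{prop:upper} gives
\begin{equation}
\la|X_t|\ra_\lambda\le\eps n/2\qquad\text{for all }t\le n, \label{eq:half}
\end{equation}
and therefore
\begin{equation}
\Pr[|X_n|\ge\eps n]\le\exp(-\lambda\eps n/2)=\exp\big(-\eps^{1+1/a+o(1)}n\big). \label{eq:tail}
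\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Take $a>\max(1,1/\eta)$. For each small $\eps$, condition \eqref{eq:nlarge} holds for all large $n$, and \eqref{eq:tail} is the desired bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Here $p=1+1/a$ and $1-1/p=1/(a+1)$. For $\eps<1$, the hypothesis $\eps n\ge n^{1/p+\eta}$ thus implies $n\ge\eps^{-a-1-\eta}$.

\emph{The upper bound.} We have $K^m\cD_m=\eps^{-a-o(1)}$ and $K^m/\lambda=\eps^{-1/a-o(1)}$. For small $\eps$ we also have $\eps n/\log(4n)\ge\eps^{-a-\eta/2}$. So \eqref{eq:nlarge} holds, and \eqref{eq:tail} applies.

\emph{The lower bound.} This time, let $m$ be largest such that $5K^m\cD_m\eps\le1$. Then $\cD_m=\eps^{-1+o(1)}$ and $\cL_m=\eps^{-1/a+o(1)}\le\eps n$. Set
\[
J=\lceil2\eps n/\cL_m\rceil+2\le5\eps n/\cL_m.
\]
Then $K^m\cL_m\cD_mJ\le n$. By Proposition \ref{prop:lower}, the walk reaches distance $2\eps n$ by time $n$ with probability at least $\exp(-K^mJ)\ge\exp(-\eps^{p-o(1)}n)$.

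Stop the walk when it first does so. By \eqref{eq:half} and Markov's inequality, the product of the remaining steps has length at most $\eps n$ with probability at least $1/2$, and in that case $|X_n|\ge\eps n$. The factor $1/2$ is absorbed, because $\eps^pn\ge\eps^{p-a-1}\to\infty$.

\emph{The expected distance.} For each small $\eta>0$, applying \eqref{eq:half} with $\eps n=n^{1/p+\eta}$ gives $\E|X_n|\le n^{1/p+\eta}$ for large $n$. Conversely, let $m$ be largest such that $K^m\cL_m\cD_m\le n$. Since $\cL_m\cD_m=\cD_m^{p+o(1)}$, Proposition \ref{prop:lower} gives $\E|X_n|\ge\cD_m/K^m=n^{1/p-o(1)}$.
\end{proof}

\section{A Consequence for Harmonic Functions}\label{sec:harmonic}

For a function $f$ on $G$, write $|\nabla f|^2(x)=\frac1{|S|}\sum_{s\in S}|f(xs)-f(x)|^2$. The diffusive lower bound rests on the fact that every infinite amenable Cayley graph has a Hilbert-space-valued harmonic map with $|\nabla f|^2\equiv1$ \cite[Theorem 1.3]{LeePeres}. On our graphs, no real-valued Lipschitz harmonic function comes close to this.

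Recall that finite sets $F_i$ form a \defn{F{\o}lner sequence} if, for each $n$, all but $o(|F_i|)$ points of $F_i$ have their ball of radius $n$ inside $F_i$.

\begin{corollary}[Lipschitz Harmonic Functions Are Flat on Average]
The Cayley graphs constructed for Theorems \ref{thm:main} and \ref{thm:one} are amenable. On each of them, every Lipschitz harmonic function $f:G\to\mathbb{R}$ and every F{\o}lner sequence satisfy
\[
\frac1{|F_i|}\sum_{x\in F_i}|\nabla f|^2(x)\to0.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:half}, $\E|X_n|=o(n)$. Simple random walk on a nonamenable Cayley graph has positive speed \cite{LyonsPeres}, so $G$ is amenable.

Scale $f$ to be $1$-Lipschitz. Take a small $\eps$, the corresponding $\lambda=\eps^{1/a+o(1)}\le1$, and an $n$ for which \eqref{eq:half} holds. Consider the tilted chain
\[
P(x,xs)=\frac{1+\frac\lambda2\big(f(xs)-f(x)\big)}{|S|}.
\]
Because $f$ is harmonic, both the rows and the columns of $P$ sum to $1$. A step from $x$ increases $f$ by $\frac\lambda2|\nabla f|^2(x)$ in expectation. Its relative entropy with respect to a uniform step is at most the $\chi^2$-divergence, which is $\frac{\lambda^2}4|\nabla f|^2(x)$. So Jensen's inequality, applied to the change of measure, gives
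\[
\frac{\lambda\eps n}2\ \ge\ \log\E e^{\lambda(f(xX_n)-f(x))}\ \ge\ \frac{\lambda^2}4\sum_{t<n}\sum_yP^t(x,y)\,|\nabla f|^2(y).
\]
Sum this over $x\in F_i$. For all but $o(|F_i|)$ points $y\in F_i$, we have $\sum_{x\in F_i}P^t(x,y)=1$ for every $t<n$. Since $|\nabla f|^2\le1$, it follows that
\[
\limsup_i\frac1{|F_i|}\sum_{y\in F_i}|\nabla f|^2(y)\le\frac{2\eps}\lambda=\eps^{1-1/a-o(1)}.
\]
As $a>1$, letting $\eps\to0$ finishes the proof.
\end{proof}

We leave two questions open. Do these groups violate \eqref{eq:question} for \emph{every} finite generating set? And does \eqref{eq:question} hold on every infinite Cayley graph with $\E|X_n|=O(\sqrt n)$?

\appendix

\section{Proof of Lemma \ref{lem:alt}}\label{app:alt}

Let $\Gamma$ be the group generated by $\pi_A(H)$ and $\pi_B(H)$. The generators are even permutations, so $\Gamma\le\Alt(Y)$.

Consider $\tau=\pi_A((134))\,\pi_B((234))$. For each even $i$ with $2\le i\le\ell-1$, the $3$-cycles at $v_i$ and $v_{i+1}$ share exactly the edge $e_i$, so together they form a $5$-cycle. These $5$-cycles are disjoint from one another and from the remaining $3$-cycle, which is at $v_1$. Hence $\tau^5$ is a $3$-cycle on the edges at $v_1$. Since $H$ is simple, the conjugates of $\tau^5$ by $\pi_A(H)$ generate the alternating group on these five edges.

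Now suppose that $\Gamma$ contains the alternating group on the edges at $v_1,\ldots,v_i$, where $i<\ell$. Let $z,z'$ be two legs at $v_i$. The side that acts at $v_{i+1}$ fixes $z$ and $z'$, and it can send $e_i$ to any edge at $v_{i+1}$. Conjugating $(e_i\ z\ z')$ by that side, we find that $\Gamma$ contains $(y\ z\ z')$ for every edge $y\notin\{z,z'\}$ at $v_1,\ldots,v_{i+1}$. These $3$-cycles generate the alternating group on the edges at $v_1,\ldots,v_{i+1}$. By induction, $\Gamma=\Alt(Y)$. \qed

\end{document}
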